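# Exact Integer Matrix Scaling in Almost-Linear Bit Time for Polynomially Bounded Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer matrix scaling asks for row and column multipliers that turn a nonnegative $n\times n$ matrix, after rounding, into an integer matrix with prescribed row and column sums and total $h$. It determines the seats in biproportional elections. Rote and Zachariasen modeled it as a network flow problem with logarithmic costs and left open what precision an exact solution needs.

For rounding down and integer entries up to $M\ge\max\{n^3,h\}$, the worst-case precision is $\Theta(n\log M)$ bits. Nevertheless, we compute an exact solution, and all ties, deterministically in $N^{1+o(1)}(\log 2h)^{O(1)}$ time on a machine with words of logarithmic length. Here $N$ is the bit length of the list of nonzero entries, which may be arbitrary positive fractions.

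The algorithm rests on a general theorem. A minimum-cost flow with polynomially bounded integer capacities can be found exactly, in time almost linear in the length of the input, if the costs are arbitrary fractions or logarithms of arbitrary positive fractions.

## 1 Introduction

**The Integer Matrix Scaling Problem.** We are given a nonnegative rational $n\times n$ matrix $A=(a_{ij})$ with $m$ nonzero entries, and positive integers $r_i,s_j$ with $\sum r_i=\sum s_j=h$. Fix a rational constant $\tau\in[0,1)$, and write $x=[y]$ if $x$ is a nonnegative integer with $x-\tau\le y\le x+1-\tau$. Thus $\tau=0$ rounds down and $\tau=\frac12$ rounds to the nearest integer. A *solution* is a matrix $(x_{ij})$ such that, for some positive $\lambda_i,\mu_j$,

$$x_{ij}=[a_{ij}\lambda_i\mu_j],\qquad \sum_j x_{ij}=r_i,\qquad \sum_i x_{ij}=s_j. \tag{1}$$

An entry is *tied* if two solutions differ in it.

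**Applications.** In a biproportional election, $a_{ij}$ counts the votes for party $i$ in district $j$, and $x_{ij}$ is the number of seats. For $r_i=s_j=1$, the problem asks for a permutation with the largest product of entries. This is the preprocessing step of Linial, Samorodnitsky, and Wigderson [13] for real matrix scaling.

**Previous Results.** The problem goes back to Balinski and Demange [3]. Its solutions are exactly the optimal integer flows from the rows to the columns when the $t$-th unit on an arc with $a_{ij}>0$ costs

$$c_{ij}(t)=\ln\frac{t-\tau}{a_{ij}}, \tag{2}$$

see [9, 14]. Rote and Zachariasen [14] solved this flow problem in $O(n^4\log h)$ steps, counting an exact operation on real numbers as one step. They showed that short numbers suffice for approximate scaling, and they posed the question of the precision needed for an exact result.

**Algorithms.** Minimum-cost flows with polynomially bounded integer data can now be found in almost-linear time [7, 5, 4], and a recent preprint announces near-linear time [16]. The method of [7] also solves approximate real scaling; see [13, 8] for strongly polynomial algorithms for that problem.

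These results do not decide an election in almost-linear time, because the costs (2) must be resolved to $\Omega(n)$ bits. Cost scaling on top of the fast flow algorithms gives $mn^{1+o(1)}$ time when $h$ and the integer entries are polynomially bounded. We know of no better published bound.

The closest work on exact computation is by Karczmarz, Nadara, and Sokołowski [12]. They give randomized word-RAM algorithms for shortest paths with short rational weights. The running time is near-linear for nonnegative weights and $\tilde O(n^{2.5})$ in general.

**Our Contribution.** We answer the precision question for rounding down (Theorem 4 in Section 8). The answer looks like an obstacle to fast algorithms: there are inputs of $O(n\log n)$ bits for which all rational multipliers together need $\Omega(n^2\log n)$ bits. Even an algorithm with few arithmetic operations is slow on these inputs if it writes down its multipliers.

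We show that the obstacle can be avoided. If the list of nonzero entries has $N$ bits, an exact solution and all ties can be found deterministically in $N^{1+o(1)}(\log 2h)^{O(1)}$ time, with the multipliers in factored form (Theorem 3 in Section 7). Time is measured on a RAM with $O(\log N)$-bit words, so all long arithmetic is paid for.

More generally, we solve minimum-cost flow with polynomially bounded integer capacities in time almost linear in the input length, for rational costs or for logarithms of rationals (Theorem 2 in Section 6). The denominators may be unrelated, and the numbers may have very different lengths.

**Methods.** Once the costs have been resolved to $R$ bits, every short cycle that remains has cost exactly zero. After a change of potentials, only $O(N\log N/R)$ arcs then carry a cost, and we can afford $O(R)$ bits for each. Short cycles and clustering are also exploited in [12].

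The main work is to process one bit of these few costs in amortized time that depends on their number, rather than on the size of the network (Sections 3–5). Fixing arcs of large reduced cost is Tardos's idea [15]. Steps measured in a weighted $\ell_1$ norm and rebuilding in levels come from [7]. Steps along tree cuts, with lazy detection of changes, come from [4]. To these we add a way of maintaining small reduced costs for a sparse cost vector, and a potential argument that runs through all bits without restarting.

## 2 Tools from Network Flow

A network has vertex set $V$, $m$ arcs, no loops, and incidence matrix $B$, where $(B\pi)_e=\pi(\text{head})-\pi(\text{tail})$. A *flow* satisfies $B^Tx=b$ and $0\le x\le u$, with integers $b_v$ and $1\le u_e\le U$. In Sections 2–6, $N\ge\max\{m,|V|\}$ is sufficiently large and $U\le N^{O(1)}$.

A cycle $C$ may use arcs in either direction, and $c(C)$ is its signed cost. The vectors $c$ and $c+B\pi$ are *equivalent*: they give every cycle the same cost. We write $\partial S$ for the set of edges with exactly one end in $S$.

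We use two published results.

**Fact 1** [5]. *A minimum-cost flow with $s$ arcs and integer data of absolute value at most $D\ge2$ can be found deterministically in $s^{1+o(1)}(\log 2D)^{O(1)}$ time.*

Optimal potentials are distances in the residual network, and a second application finds them. They are integers bounded by the sum of the absolute costs.

**Fact 2** [4, Theorem 1.5 and Section 4]. *There is a bound $q=N^{o(1)}$ with the following property. Let a graph with at most $N$ edges and weights $w_e\in[N^{-O(1)},N^{O(1)}]$ undergo edge insertions and deletions. In $qN$ initial time and amortized time $q$ per update, a deterministic algorithm explicitly maintains:*

*(a) A tree $\mathcal T$ containing $V$, with at most $q$ edges on any path, and with capacities $W_f\ge0$. If $V_f$ denotes the vertices of $V$ below the tree edge $f$, then $w(\partial V_f)\le W_f$. Every $S\subset V$ can be separated from $V\setminus S$ in $\mathcal T$ by a cut of capacity at most $q\,w(\partial S)$.*

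*(b) A directed layered graph $H$ with at most $q$ layers, whose bottom layer has a sink for each edge. At most $q$ directed paths end in any node. Each tree edge $f$ has a node $p_f$, and the edges reachable from $p_f$ include $\partial V_f$ and have total weight at most $qW_f$.*

The bound on the paths holds because the layer graph of [4] has polylogarithmic in-degrees and $O(\log^{1/4}N)$ layers. We have merged all subpolynomial factors into $q$, and we rebuild after every $N$ updates. By increasing $q$, we may assume that $q\ge2$ and all nonzero $W_f$ are powers of two. We apply each batch of changes to $\mathcal T$ and $H$ with the deletions first, so the bounds on paths hold throughout.

**Lemma 1.** *Let $\chi\in\mathbb R^V$ have sum zero, with $|\chi(V_f)|\le W_f$ for all $f$. Then $\chi=B^T\varphi$ for some $\varphi$ with $|\varphi_e|\le qw_e$ on all edges.*

*Proof.* The demand $\chi$ can be routed in $\mathcal T$. Hence $|\chi(S)|\le q\,w(\partial S)$ for all $S$, by (a). Apply the max-flow min-cut theorem. □

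We will change many edges at once and must notice when one has changed too much. For this purpose each edge has a *meter*. A *charge* of size $\delta$ to an edge $e$ adds $\delta$ to its meter and has *mass* $\delta w_e$. A charge of size $\delta$ to a tree edge $f$ adds at least $\delta$ to every meter in $\partial V_f$ and has mass $\delta W_f$.

From time to time an edge is *reported*. Its meter is then reset to zero, and it may be deleted or get a new weight. An edge may also leave the graph temporarily, keeping its weight and meter. The next lemma is a variant of the detection procedure in [4].

**Lemma 2.** *Given $\varepsilon>0$, we can ensure that every meter is at most $\varepsilon/w_e$ whenever no report is waiting. Charges of total mass $\mu$ cause $O(q^4\mu/\varepsilon)$ reports. The time is $N^{o(1)}$ times the sum of $N$, $\mu/\varepsilon$, and the number of charges and updates.*

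*Proof.* Let $\varepsilon'=\varepsilon/2q$. For a node $p$ of $H$, let $\Omega(p)$ be the sum of $w_e$ over all paths from $p$ to a sink $e$. Every arc of $H$ holds a pending amount, and every edge has a counter.

*Delivering* an amount to a node adds it to all outgoing arcs, or to the counter if the node is a sink. Charges are delivered to $e$ or $p_f$. *Forwarding* an arc delivers its amount to its head and empties the arc. Define the meter of $e$ as its counter plus, for every nontrivial path ending in $e$, the amount on the first arc of that path. Forwarding changes no meter.

An arc $(p,p')$ is forwarded as soon as its amount times $\Omega(p')$ reaches $\varepsilon'$. An edge is reported when its counter times $w_e$ reaches $\varepsilon'$. If neither event is due, its meter is at most $(q+1)\varepsilon'/w_e\le\varepsilon/w_e$. A running total and a heap at each node identify the arcs that are due.

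Before inserting or deleting an arc out of $p$, forward all arcs on paths ending in $p$, from the top down. In case of a deletion, forward the arc itself too. Do the same before resetting a sink $p$. This takes $O(q)$ forwardings. The change then disturbs no other meter, and it affects $\Omega$ only at nodes whose incoming arcs are empty.

Number the layers from $0$ at the bottom, and consider

$$\sum_{(p,p')}\text{amount}(p,p')\,\Omega(p')\,(1+\text{layer}(p))+\sum_e w_e\,\text{counter}(e).$$

A charge increases this sum by $O(q^3)$ times its mass, and nothing else increases it. Each due forwarding and each report decreases it by at least $\varepsilon'$. □

## 3 A Potential Function for Fixing Arcs

Set

$$d=\Big\lceil\sqrt{\log N/\log q}\,\Big\rceil,\quad \Lambda=(2q)^{d+1},\quad \kappa=\frac1{64q\Lambda},\quad \varepsilon=\frac{\kappa}{128},\quad Z=N^2 .$$

Then $\Lambda$, $1/\varepsilon$, and $N^{1/d}$ are all $N^{o(1)}$.

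Every arc is either *free* or permanently *fixed* at $0$ or $u_e$. The state of the algorithm is a vector $z$, initially zero, which plays the role of scaled reduced costs. Define

$$\omega_e(z)=\frac1{|z|+2/u_e},\qquad \xi_e(z)=\begin{cases}\omega_e(z)& z\ge0,\\ u_e-\omega_e(z)& z\le0,\end{cases}$$

so that $\xi_e'=-\omega_e^2$. To *refresh* a free arc, we evaluate $z_e$ and act as follows.

- If $|z_e|\ge Z$, fix the arc, at $x_e=0$ if $z_e>0$ and at $x_e=u_e$ otherwise. From then on $z_e$ is frozen.
- Otherwise let $w_e$ be the power of two in $(\omega_e(z_e)/4,\ \omega_e(z_e)/2]$, and let $x_e$ be $\xi_e(z_e)$ rounded to a multiple of $\varepsilon w_e$.

All arcs are refreshed at the start. Free arcs satisfy $w_e\ge1/(12Z)$ and $w_e\le x_e\le u_e-w_e$. We apply Fact 2 and Lemma 2 to the graph of free arcs. We write $\|y\|_w=\sum w_e|y_e|$, summed over the free arcs. The vector $x$ need not be a flow, and $g=B^Tx-b$ is its excess.

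The algorithm works in *rounds*. A round makes at most one *step* $z:=z+\Delta$ on the free arcs, with $\|\Delta\|_w\le\varepsilon$. It ends by refreshing reported arcs until no report is waiting. We will maintain:

$$\text{At the end of a round, the change of } z_e \text{ since its last refresh is at most its meter.} \tag{3}$$

For the analysis, let $x^*$ be an integer flow, and put

$$\Phi=\sum_e\big(x_e^*z_e+u_e\max\{-z_e,0\}+\ln\omega_e(z_e)\big).$$

Initially $\Phi\le m\ln U$.

**Lemma 3.** *Assume (3). A step increases $\Phi$ by at most $(x^*-x)^T\Delta+51\varepsilon^2$. We always have $\Phi\ge-m\ln 3Z$. If an arc is fixed at a value other than $x^*_e$, then $\Phi\ge Z-m\ln3Z$.*

*Proof.* During the step, $z_e$ stays within $2\varepsilon/w_e$ of its value at the last refresh. In this range, $1/\omega_e\ge(\frac14-2\varepsilon)/w_e\ge1/(5w_e)$. Therefore $|\xi_e(z_e)-x_e|\le 25w_e^2\cdot2\varepsilon/w_e+\varepsilon w_e=51\varepsilon w_e$. Since $\partial\Phi/\partial z_e=x_e^*-\xi_e(z_e)$, the first claim follows by integration.

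The same range gives $|z_e|\le2Z$, so $\ln\omega_e\ge-\ln3Z$. The expression $x_e^*z_e+u_e\max\{-z_e,0\}$ is nonnegative. Because $x^*_e$ is an integer, it is at least $|z_e|$ for a wrongly fixed arc. □

Suppose that all fixed arcs agree with $x^*$. If $|g(V_f)|>\kappa W_f$ for a tree edge $f$, then $W_f>0$, since a cut without free arcs has no excess. We can then make a *cut step*

$$\Delta=\operatorname{sign}(g(V_f))\,\frac{\varepsilon}{W_f}\,B\mathbf 1_{V_f},$$

charging $\varepsilon/W_f$ to $f$. It has $\|\Delta\|_w\le\varepsilon$ and

$$(x^*-x)^T\Delta=-\varepsilon|g(V_f)|/W_f\le-\kappa\varepsilon. \tag{4}$$

If there is no such tree edge, Lemma 1 gives a flow $x'$ that agrees with the fixed arcs and satisfies

$$|x'_e-x_e|\le\kappa q\,w_e \quad\text{on all free arcs.} \tag{5}$$

The algorithm never computes $x'$.

We keep the sums $g(V_f)$ up to date, with a heap on $|g(V_f)|-\kappa W_f$. Paths in $\mathcal T$ are short, so this costs $N^{o(1)}$ per refresh and per change of the tree.

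## 4 Maintaining Small Reduced Costs

The rounds are grouped into *phases*. During a phase, $c$ is a fixed integer vector with entries of size $N^{O(1)}$, at most $k$ of them nonzero, where $1\le k\le N$. Define

$$\rho(c)=\max\{c^T\varphi:\ \varphi\text{ a circulation on the free arcs},\ |\varphi_e|\le w_e\}.$$

This is a seminorm. It is equal on equivalent vectors, and $\rho(c)\le\|c\|_w$.

We need an equivalent vector $\bar c$ whose norm is not much larger than $\rho(c)$, while the weights keep changing. We cannot afford to write $\bar c$ down. We first treat a single moment in time.

**Lemma 4.** *Let $c'$ be supported on a set $D$ of free arcs, with integer entries of size $N^{O(1)}$. Remove $D$ from the graph temporarily. In amortized time $(|D|+1)N^{o(1)}$ we can find $\pi=\sum_f\pi_f\mathbf 1_{V_f}$, with $O(q|D|)$ integer terms, such that*

$$\|c'+B\pi\|_w\ \le\ R:=\sum_{e\in D}w_e|c'_e+(B\pi)_e|+\sum_fW_f|\pi_f|\ \le\ q\,\rho(c').$$

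*Proof.* The first inequality holds for every $\pi$, because $w(\partial V_f)\le W_f$.

Form a network from $D$ and the tree paths joining the ends of these arcs to the root. Allow flow in both directions, with capacities $w_e$ and $W_f$, and give the tree edges cost zero. By duality, the minimum of $R$ equals the largest cost of a circulation in this network. Fact 1 finds a minimizer.

By Lemma 1, the tree part of an optimal circulation can be rerouted through the free arcs outside $D$, with at most $qw_e$ on each. Its cost is unchanged. Hence $R\le q\rho(c')$. □

We keep a separate structure for each of $O(\log N)$ *thresholds* $\theta$, which are powers of two between $1$ and $N^{O(1)}$. Each structure is *queried* at most once per round. It has levels $i=0,\dots,d$. With $\gamma=\lceil k^{1/d}\rceil$, level $i$ is discarded after serving $k_i=\gamma^{d-i}$ queries. Note that $k\le k_0\le2^dk$.

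A query builds the missing levels in increasing order. Level $i$ is built as follows, with $\bar c^{-1}=c$.

1. Let $D_0$ consist of the free arcs in the support of $c$. For $i\ge1$, let $D_i$ consist of the free arcs refreshed since level $i-1$ was built. Let $c^i$ be the restriction of $\bar c^{i-1}$ to $D_i$.
2. Apply Lemma 4 to $c^i$ and $D_i$, obtaining $\pi^i$ and $R$. If $R>q(2q)^i\theta$, put $D_i$ back and stop: the query *fails*.
3. Define $y^i=c^i+B\pi^i$ and $\bar c^i=\bar c^{i-1}+B\pi^i$. With $\eta=\varepsilon/(\Lambda\theta)$, charge $k_i\eta|y^i_e|$ to each $e\in D_i$ and $k_i\eta|\pi^i_f|$ to each tree edge $f$. Put $D_i$ back.

A failure discards all levels of its structure. The end of the phase discards all structures.

A successful query provides $\pi=\sum_i\pi^i$, the vector $\bar c=\bar c^d=c+B\pi$, and the number

$$v=c^Tx+\pi^Tg .$$

It may be followed by a *cost step* $\Delta=\eta\bar c$. For every flow $\tilde x$,

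$$\bar c^T(\tilde x-x)=c^T\tilde x-v. \tag{6}$$

**Lemma 5.** *If a query fails, then $\rho(c)>\theta$. If it succeeds, then $\|\bar c\|_w\le\Lambda\theta$. Cut steps and cost steps preserve (3).*

*Proof.* We show by induction that $\|\bar c^i\|_w\le((2q)^{i+1}-1)\theta$ when level $i$ is built. At that time

$$\|\bar c^{i-1}-c^i\|_w\le((2q)^i-1)\theta .$$

For $i=0$ the left side is zero. For $i\ge1$ the bound holds because the free arcs outside $D_i$ have kept their weights.

It follows that $\rho(c^i)\le\rho(c)+((2q)^i-1)\theta$. By Lemma 4, a failure therefore implies $\rho(c)>\theta$. Otherwise $\bar c^i=(\bar c^{i-1}-c^i)+y^i$ and $\|y^i\|_w\le q(2q)^i\theta$, which completes the induction. Level $d$ is built anew for each query, so its bound holds for the current weights.

A cut step pays its own charge. For a cost step and a free arc $e$, let $j$ be the first of the current levels that was built after the last refresh of $e$. Then $j=0$ or $e\in D_j$, and $e\notin D_i$ for $i>j$. Hence $\bar c_e=\sum_{i\ge j}y^i_e$.

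Each of these levels has added at least $k_i\eta|y^i_e|$ to the meter of $e$ since its last refresh, and each is used in at most $k_i$ steps. This covers the movement of $z_e$. □

**Representation.** Each pair $(\theta,i)$ owns a copy of $\mathcal T$. When the level is built, the copy is brought up to date from a log of changes. It then stays frozen while the level exists. We can thus evaluate $\pi^i$ at a vertex by walking to the root.

The number $(\pi^i)^Tg=\sum_f\pi^i_fg(V_f)$ is computed when the level is built and is corrected at each refresh. So is $c^Tx$, starting at the beginning of the phase. This gives $v$.

The vector $z$ is also stored implicitly. A cut step adds a constant to the vertex potentials in a subtree. A cost step only increases the recorded multiples of $c$ and of $\pi^0,\dots,\pi^d$. When a level is discarded, its multiple of $\pi^i$ is added to the vertex potentials of its copy, one subtree at a time. At the end of a phase, the multiple of $c$ is added to at most $k$ explicit arc offsets.

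Euler-tour trees support these additions, links, cuts, and evaluations in logarithmic time. There are $O(d\log N)$ copies, so $z_e$ can be evaluated in $N^{o(1)}$ time.

The bounds in Lemma 5 and $w_e\ge1/(12Z)$ keep all $c^i$ and $\pi^i$ polynomially bounded. All step lengths are powers of two. During polynomially many rounds, all numbers therefore have $O(\log N)$ bits.

**Lemma 6.** *Suppose a phase has $Q$ queries, $X$ failures, and $J$ refreshes. The charges made by its queries have total mass at most $\varepsilon(Q+(X+1)k)N^{o(1)}$. Apart from processing these charges, the structures take amortized time $(Q+(X+1)k+J)N^{o(1)}$.*

*Proof.* Building level $i$ causes charges of mass $k_i\eta R\le k_i\varepsilon$. A level serves all its $k_i$ queries unless a failure or the end of the phase intervenes. So the sum of $k_i$ over all builds is at most $(d+1)(Q+(X+O(\log N))k_0)$.

A build takes $(|D_i|+1)N^{o(1)}$ time, and $|D_0|\le k_0$. For $i\ge1$, level $i$ is built at most $\gamma$ times during one lifetime of level $i-1$. Each refresh therefore contributes to at most $\gamma$ sets $D_i$ for each $\theta$ and $i$. □

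## 5 Scaling the Costs

Consider a feasible network with integer costs $\hat c$ of total bit length at most $N$. Let $\hat c^{(j)}$ be $\hat c/2^j$ rounded toward zero, and let $E_j$ be its support. We run one phase for each $j$ with $E_j\neq\emptyset$, in decreasing order down to $j=0$, with $k=|E_j|$. Observe that $\sum_j|E_j|\le N$.

Let $\theta_{\min}$ be the least power of two that is at least $128mU$, and put $P=12Z\Lambda\theta_{\min}$. Let $\theta_{\max}$ be the least power of two that is at least $mU(2P+1)$.

The vector $c$ of phase $j$ will be equivalent to $\hat c^{(j)}$ on the arcs that are free when the phase starts. It vanishes on the other arcs and outside $E_j$, and its entries are at most $2P+1$ in absolute value. In the first phase, $c=\hat c^{(j)}$.

A phase starts with $Y=\infty$. Its cost steps are divided into *blocks* of $k$ steps. At the start of the phase and after each block, we set $\theta_{\rm low}:=\theta_{\min}$. A round proceeds as follows.

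1. If a cut step is possible, make it.
2. Otherwise query $\theta=\theta_{\max},\ \theta_{\max}/2,\dots$ until one of the following rules stops the sequence.
   - If the query fails, set $\theta_{\rm low}:=2\theta$ and stop.
   - If it succeeds and $\theta=\theta_{\min}$, stop. The phase ends with this round.
   - Otherwise set $Y:=\min\{Y,\ v+\theta/32\}$. If $v\ge Y+\theta/32$ or $\theta=\theta_{\rm low}$, make a cost step and stop.
3. Refresh the reported arcs.

The query at $\theta_{\max}$ never fails, since $\rho(c)\le\|c\|_w\le\theta_{\max}$. Every failure at least doubles $\theta_{\rm low}$, so a block has $O(\log N)$ failures.

When a phase ends, $\|\bar c\|_w\le\Lambda\theta_{\min}$, and hence

$$|c(C)|\le P\quad\text{for every cycle } C \text{ of free arcs.} \tag{7}$$

To prepare the next phase, contract the components of the free arcs outside $E_j$. Choose potentials on the contracted graph that make $c$ vanish on a spanning forest. The new $c$ is still supported on $E_j$. Each nonzero entry on a free arc is the cost of a cycle of free arcs, so it is at most $P$ in absolute value. We then pass to $2c+(\hat c^{(j-1)}-2\hat c^{(j)})$ on the free arcs.

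The graph of free arcs outside $E_j$ only loses arcs as the algorithm proceeds. Maintaining its components [11] takes $\tilde O(N)$ time in total, and each transition takes $\tilde O(|E_{j-1}|)$ time.

For the analysis, let $x^*$ be an integer flow that is optimal for some real costs $c^*$ with $\|c^*-\hat c\|_\infty\le1$. Let $F=c^Tx^*$ in the current phase. Call a cost step *wasted* if $v-F<\theta/32$.

**Lemma 7.** *As long as all fixed arcs agree with $x^*$, a phase has $O(k\log N)$ wasted steps, and each increases $\Phi$ by at most $1$. Every other step decreases $\Phi$ by at least $\kappa\varepsilon/2$.*

*Proof.* We have $\|c^*/2^j-\hat c^{(j)}\|_\infty\le2$. So every flow $\tilde x$ that agrees with the fixed arcs satisfies

$$c^T\tilde x\ge F-2mU\ge F-\theta_{\min}/64. \tag{8}$$

Consider a round with queries, and take $x'$ from (5). By (6) and Lemma 5, a successful query has

$$|v-c^Tx'|\le\kappa q\Lambda\theta=\theta/64. \tag{9}$$

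With (8) this gives $v\ge F-\theta/32$. Hence $Y\ge F$ at all times.

By (6), a cost step has $(x^*-x)^T\Delta=\eta(F-v)$. This is at most $\varepsilon/(32\Lambda)$ in any case, and at most $-\varepsilon/(32\Lambda)\le-\kappa\varepsilon$ if the step is not wasted. Since $51\varepsilon^2\le\kappa\varepsilon/2$, the claims about $\Phi$ follow from (4) and Lemma 3.

It remains to count the wasted steps. Suppose the query at $\theta$ fails. The preceding query, at $2\theta$, had $v<Y+2\theta/32$. By (9), $c^Tx'<Y+6\theta/64$.

By Lemma 5 there is a circulation $\varphi$ with $|\varphi_e|\le w_e$ and $c^T\varphi<-\theta$. The vector $x'+\varphi/2$ is a flow, so (8) gives $F<c^Tx'-31\theta/64$. Thus, right after the failure,

$$Y-F>25\theta/64>\theta_{\rm low}/6 .$$

A wasted step cannot have $v\ge Y+\theta/32$. It is therefore made at $\theta=\theta_{\rm low}>\theta_{\min}$, a value that was set by a failure in the same block. At this step,

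$$Y-F\le v+\theta/32-F<\theta_{\rm low}/16 .$$

So within this block, $Y-F$ has been halved from a value greater than $1$. But $Y-F$ never increases, and it is $N^{O(1)}$ after the first query. Only $O(\log N)$ blocks can therefore contain wasted steps. □

Summing over the phases, we get $\Phi=O(N\log N)$ up to and including the first wrong fixing. By Lemma 3, a wrong fixing would force $\Phi\ge N^2-m\ln3Z$. Hence none occurs. The lower bound $\Phi\ge-m\ln 3Z$ then limits the total number of steps to $O(N\log N/(\kappa\varepsilon))=N^{1+o(1)}$.

A phase with $I$ cost steps has $X=O((I/k+1)\log N)$ failures. Thus the number of rounds, the number of queries, and the sum of $(X+1)k$ over all phases are all $N^{1+o(1)}$. By Lemma 6, the total mass of all charges is $\varepsilon N^{1+o(1)}$. By Lemma 2, there are $N^{1+o(1)}$ refreshes. Applying both lemmas again bounds the running time.

The algorithm does not depend on the choice of $x^*$. Together with (7) for $j=0$, we obtain:

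**Theorem 1.** *Let a feasible network have integer capacities of size $N^{O(1)}$ and integer costs $\hat c$ of total bit length at most $N$. In $N^{1+o(1)}$ deterministic time we can fix some arcs at their bounds so that:*

*(a) every integer flow that is optimal for some $c^*$ with $\|c^*-\hat c\|_\infty\le1$ agrees with the fixed arcs;*

*(b) every cycle $C$ of free arcs has $|\hat c(C)|\le N^{O(1)}$.* □

## 6 Rational and Logarithmic Costs

Now each arc carries a fraction whose numerator and denominator have absolute value at most $2^{\ell_e}$, where $\ell_e\ge1$ is an integer and $\sum\ell_e\le N$. Either all costs $c_e$ are these fractions, or all fractions are positive and the costs are their logarithms.

We call $\ell_e$ the *length* of the arc. In both cases, a walk $C$ of length $\ell$ satisfies

$$c(C)=0\quad\text{or}\quad|c(C)|\ge2^{-\ell-1}. \tag{10}$$

Indeed, $c(C)$ is either a fraction with denominator at most $2^\ell$, or the logarithm of a quotient of two integers in $[1,2^\ell]$.

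Moreover, $|c(C)|\le2^\ell$, and $c(C)$ can be computed with error $2^{-R}$ in $\tilde O(\ell+R)$ time. To do so, add or multiply the fractions along a balanced binary tree, and then perform one division or take one logarithm [6].

We use the ball-growing method of Awerbuch [2].

**Lemma 8.** *Given $R\ge\log_2(N+1)$, we can partition the vertices into clusters in $O(N)$ time, each with a rooted spanning tree whose root paths have length at most $R/4$. All but $O(N\log N/R)$ arcs have both ends in one cluster and length at most $R/2$.*

*Proof.* At most $2N/R$ arcs are longer than $R/2$. Subdivide each arc into $\ell_e$ unit edges. Run breadth-first search from a remaining original vertex. Let $n_i$ count the remaining edges with an end at distance at most $i$, and put $n_{-1}=0$.

Some $i$ with $0\le i\le R/4$ satisfies

$$\frac{1+n_i}{1+n_{i-1}}\le(N+1)^{4/R}=1+O\Big(\frac{\log N}R\Big).$$

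Stop at the first such $i$. At most $n_i-n_{i-1}$ edges leave the ball of radius $i$. Remove the ball with its incident edges, make its original vertices a cluster, and repeat. Summing over the balls gives the bound. □

We first test feasibility by Fact 1. We then run stages $R=1,2,4,\dots$, each on the network of arcs that are still free. Stage $R$ will ensure that every optimal flow agrees with the fixed arcs and that

$$|c(C)|<2^{-2R-1}\quad\text{for every cycle } C\text{ of free arcs.} \tag{11}$$

If $R<\log_2(N+1)$, we use single vertices as clusters and call all arcs *special*. Otherwise we apply Lemma 8 and call its exceptional arcs special. In both cases there are $O(N\log N/R)$ special arcs.

Let $c'$ be the equivalent cost vector that vanishes on the cluster trees and has potential zero at their roots. Any other arc that is not special closes a cycle of length at most $R$ with its tree. By (10) and the previous stage, this cycle has cost exactly zero. So $c'$ is supported on the special arcs.

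For a special arc, $c'_e$ is the cost of a walk of length at most $\ell_e+R$, from one root through $e$ to a root. We evaluate these walks separately and never compute the potentials.

Let $K=2^{2R+2}N^a$ for a sufficiently large constant integer $a$. Compute integers $\hat c_e$ with $|\hat c_e-Kc'_e|\le1$, taking $\hat c_e=0$ on the arcs that are not special. Their total bit length is

$$O\Big(N+\sum_{e\text{ special}}(\ell_e+R+\log N)\Big)=O(N\log N),$$

and they are found in $\tilde O(N)$ time.

Apply Theorem 1 to $\hat c$. By (a), with $c^*=Kc'$, no optimal flow is lost. By (b), every cycle of free arcs has $|c(C)|\le(N^{O(1)}+m)/K$. The exponent in the numerator does not depend on $a$, so (11) holds for a suitable $a$.

After $O(\log N)$ stages we have $R\ge N$. By (10), all cycles of free arcs now have cost zero. Every flow that agrees with the fixed arcs is therefore optimal, and Fact 1 finds one. This proves:

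**Theorem 2.** *Consider a minimum-cost flow problem of input length $N$, with integer balances and integer capacities of size $N^{O(1)}$. Suppose that the costs are all fractions, or all logarithms of positive fractions. In $N^{1+o(1)}$ deterministic time on a RAM with $O(\log N)$-bit words, we can detect infeasibility or find an exact optimal integer flow. We also obtain a set of fixed arcs such that the optimal flows are precisely the flows that agree with them.* □

## 7 Exact Scaling of Matrices

We return to (1), writing $e$ for a position $(i,j)$ with $a_{ij}>0$. Fact 1 decides whether a solution exists and gives an initial integer flow.

Splitting each arc into $h$ unit arcs would be too expensive. In the spirit of proximity scaling [10], we first locate every entry to within one unit. For $1\le t<h$, the costs (2) satisfy

$$c_e(t+1)-c_e(t)\ge\ln(1+1/t)\ge1/(2h). \tag{12}$$

**Lemma 9.** *In $N^{1+o(1)}(\log2h)^{O(1)}$ time we can find an integer flow $x$ such that $\|x-x^*\|_\infty\le1$ for every solution $x^*$.*

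*Proof.* Approximate the costs $c_e(t)$, on demand, by multiples $\tilde c_e(t)$ of $1/(16h^2)$ with error at most $1/(8h^2)$. By (12), they still increase with $t$. We find an optimum for these costs by repeatedly halving the distance from the optimal value, a discrete form of iterative refinement [1].

Let $x$ be the current flow. For $t=1,2,4,\dots$, introduce a forward arc of cost $\tilde c_e(x_e+t)$ if $x_e+t\le h$, and a backward arc of cost $-\tilde c_e(x_e-t+1)$ if $t\le x_e$. Each has capacity $\lceil t/2\rceil$. In either direction, the $s$-th unit is thus priced like unit number $2^{\lceil\log_2s\rceil}$. By convexity, adding an integer circulation of this network to $x$ changes the approximate cost by at most the cost of the circulation.

Let $\tilde x$ be optimal for $\tilde c$, and route $(\tilde x-x)/2$ in this network. The flow at a real position $s>0$ along an arc is priced at most like unit number $\lceil2s\rceil$. Integrating over $s$, we see that this circulation costs at most half of the cost change from $x$ to $\tilde x$.

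A minimum-cost integer circulation therefore at least halves the gap. After $O(\log 2hN)$ applications of Fact 1, each on $O(m\log2h)$ arcs, $x$ is optimal for $\tilde c$. Every flow has $h$ units, so the true cost of $x$ exceeds the optimum by at most $1/(4h)$.

Suppose that $|x_e-x^*_e|\ge2$ for some $e$. Interpolate the cost functions linearly. By (12), the midpoint of $x$ and $x^*$ costs at least $1/(4h)$ less than the average of their costs. It is then cheaper than $x^*$. This is impossible, because the interpolated problem has an integral optimum. □

Give each entry $\max\{x_e-1,0\}$ units in advance. Represent the remaining choices by unit arcs of cost $c_e(t)$, for $t\in\{x_e,x_e+1\}$ with $1\le t\le h$. This network has input length $O(N+m\log2h)$, and its optimal integer flows correspond to the solutions of (1). Theorem 2 finds one.

An entry is tied exactly when one of its unit arcs lies on a directed cycle in the residual graph of the free arcs. Computing strongly connected components finds all such entries.

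To obtain multipliers for a solution $x$, join row $i$ to column $j$, for $a_{ij}>0$, by an arc of cost $c_{ij}(x_{ij}+1)$. If $x_{ij}\ge1$, add a reverse arc of cost $-c_{ij}(x_{ij})$. There is no negative cycle. Add a root with arcs of cost zero to all vertices. By Theorem 2, send one unit from the root to every other vertex, with all capacities equal to $2n$.

These capacities admit a shortest-path tree flow, so the result is also optimal without capacities. Hence every arborescence in its support is a shortest-path tree. If $p$ denotes the distances, then $\lambda_i=e^{-p(\text{row }i)}$ and $\mu_j=e^{p(\text{column }j)}$ satisfy (1). We have shown:

**Theorem 3.** *Let the nonzero entries of $A$ be given as a list of fractions of total bit length $N$, with at least one in each row and column, and let $\tau\in[0,1)$ be a fixed rational. In $N^{1+o(1)}(\log2h)^{O(1)}$ deterministic time on a RAM with $O(\log N)$-bit words, we can decide whether (1) has a solution, find one, and list all tied entries. The multipliers are returned as products of fractions along the root paths of a tree.* □

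## 8 Numerical Accuracy

Finally, we determine the precision that a direct computation would need. Let $\tau=0$, and let the entries be integers in $[0,M]$.

For the upper bound, use $h$ unit arcs per nonzero entry. An integer flow that is not optimal has a negative residual cycle with at most $n$ forward and $n$ backward arcs. The cost of this cycle is the logarithm of a quotient of two integers in $[1,(Mh)^n]$, so it is at most $-\frac12(Mh)^{-n}$. The cycle stays negative if each cost is changed by less than $(Mh)^{-n}/(4n)$.

For the lower bound, let $n$ be large and $M\ge n^3$. There are at least $M/(3\ln M)$ primes in $(M/2,M]$. They form at least $M^{3n/5}$ different products of $n$ distinct primes, and the logarithms of these products lie in an interval of length $n$. Two of the products therefore satisfy

$$1<\frac{p_1\cdots p_n}{q_1\cdots q_n}=e^\delta\le1+M^{-n/2}.$$

If $s$ primes remain on each side after cancellation, then $e^\delta-1\ge M^{-s}$, so $s\ge n/2$. Number these primes first.

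Put $a_{ii}=p_i$ and $a_{i,i+1}=q_i$, with indices modulo $n$. Let all other entries be zero and all row and column sums be $1$. There are two integer flows, and the identity matrix is the unique solution. Multiplying $a_{12}$ by $1+2M^{-n/2}$ makes the other flow the unique solution.

Valid multipliers for this instance satisfy $p_i\lambda_i\mu_i\ge1\ge q_i\lambda_i\mu_{i+1}$, and hence $\mu_{i+1}/\mu_i\le p_i/q_i$. Let $t=\lfloor n/4\rfloor$ and $1\le i\le t$. Put $\alpha=p_i\cdots p_{i+t-1}$ and $\beta=q_i\cdots q_{i+t-1}$, which are coprime. Multiplying the inequalities along the two parts of the cycle gives

$$e^{-\delta}\,\alpha/\beta\ \le\ \mu_{i+t}/\mu_i\ \le\ \alpha/\beta .$$

Suppose the middle term is rational, with reduced denominator $\beta'$. If it equals $\alpha/\beta$, then $\beta'\ge(M/2)^t$. Otherwise $1/(\beta\beta')\le\delta\alpha/\beta$, so $\beta'\ge M^{n/2-t}\ge M^{n/4}$. In both cases $\mu_i$ and $\mu_{i+t}$ together have $\Omega(n\log M)$ bits. There are $t$ disjoint pairs of this kind, which gives:

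**Theorem 4.** *For rounding down and integer entries in $[0,M]$, it suffices to compute the costs (2) to $O(n\log 2Mh)$ bits. For large $n$ and $M\ge n^3$, there is an instance with $2n$ nonzero entries, $h=n$, and a unique solution, which changes when one entry is multiplied by $1+2M^{-n/2}$. All rational multipliers for this instance have total length $\Omega(n^2\log M)$.* □

For $M=n^3$, writing down the multipliers thus takes nearly quadratic time, while Theorem 3 finds the seats in $n^{1+o(1)}$ time.

The subpolynomial factors in our bounds are far too large for practical elections. We have not obtained almost-linear time when the capacities, as well as the costs, are very long numbers.
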